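# GENERALIZED VECTOR VARIATIONAL-LIKE INEQUALITIES WITH DISCONTINUOUS ORDERING CONES

Claude

*Autonomous unpublished manuscript*

We prove existence theorems for generalized vector variational-like inequalities with upper semi-continuous, compact-valued operators and discontinuous ordering cones $C(x)\subset Y$, under the usual assumptions on the kernel and the usual coercivity. The customary closedness of $W(x)=Y\setminus(-\operatorname{Int}C(x))$ is replaced by two weaker conditions: $C$ has a *barrier*, and the restriction of $W$ to each nonempty compact set is closed at one point. In particular, if $Y$ has a countable base, it is enough that $C$ itself be closed. On a compact domain the second condition can be omitted when the domain or $Y$ is finite-dimensional. For cones constant on the open faces of a triangulated polytope, a barrier is necessary and sufficient for the solvability of all such inequalities on its compact convex subsets.

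## 1. INTRODUCTION AND PRELIMINARIES

Vector variational inequalities go back to Giannessi [10]. Chen [4] treated them with ordering cones depending on the point, and Ansari [1] introduced their variational-like form for multifunctions. Lee, Lee and Kim [15, Theorem 2.1] solved the latter problem in locally convex spaces without monotonicity, assuming that the multifunction $W$ above is closed.

Later work has removed local convexity, relaxed the assumptions on the operator, and passed to equilibrium problems; see, for example, Ansari [2], Ding and Tarafdar [5], Farajzadeh *et al.* [8] and, for a fixed cone, László [14]. In the results for moving cones known to us, one assumes that $W$ is closed or upper semi-continuous, or that the sets in the KKM argument are closed or transfer closed in the sense of Tian [17], or that one nonzero functional is nonnegative on all the cones, as in the scalarization method of Konnov and Yao [13].

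Our purpose is to go beyond these hypotheses on the cones. Closedness of $W$ prevents a cone from being suddenly larger than its neighbours. We allow jumps of this kind, of the opposite kind, and of neither kind. The solution set then need not be closed (Example 2.1), and the problem cannot in general be reduced to one with closed $W$ by enlarging the cones (Example 2.2). Theorem 2.1 below contains Theorem 2.1 of [15]. Theorems 2.2 and 2.3 weaken the assumptions further on compact domains, when the domain or $Y$ is finite-dimensional, and Theorem 2.4 gives a converse for piecewise constant cones.

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces and $D$ is a nonempty convex subset of $X$. The space $L(X,Y)$ of continuous linear operators carries the topology of bounded convergence. A *cone* is a nonempty set invariant under multiplication by positive numbers; it need not be convex. For each $x\in D$, let $C(x)\ne Y$ be a convex cone with nonempty interior, and put $W(x)=Y\setminus(-\operatorname{Int}C(x))$. Given $T:D\to2^{L(X,Y)}$ and $\eta:D\times D\to X$, the problem is the following.

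**(GVVLI)** Find $x_0\in D$ such that every $y\in D$ admits an $s\in T(x_0)$ with
$$\langle s,\eta(y,x_0)\rangle\notin-\operatorname{Int}C(x_0).$$

We call $x_0$ a *strong solution* if one $s\in T(x_0)$ serves for all $y$.

*Special Cases*

(1) For $\eta(y,x)=y-x$ and single-valued $T$, this is the inequality of Chen [4].

(2) If moreover $Y=\mathbb R$ and $C(x)=[0,\infty)$, it is the classical variational inequality.

*Definition 1.1* — A multifunction $F$ is *closed at $x$* if $x_\alpha\to x$, $v_\alpha\to v$ and $v_\alpha\in F(x_\alpha)$ imply $v\in F(x)$. It is *closed* if this holds at every point. A family of cones in $Y$ is *consistent* if some nonzero continuous linear functional is nonnegative on all of them. A *polytope* is the convex hull $\operatorname{co}N$ of a nonempty finite set $N$.

A functional as in this definition is strictly positive on the interiors of the cones. We write $H^*$ for Čech cohomology with rational coefficients, and call a compact space *acyclic* if it has the cohomology of a point. Compact contractible spaces are acyclic. We shall use three known results.

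*Theorem 1.1* ([7], [11]) — Let $\Gamma$ be a compact Hausdorff space, $\Delta$ a polytope, and $p,h:\Gamma\to\Delta$ continuous maps. If all fibres of $p$ are nonempty and acyclic, then $p(\gamma)=h(\gamma)$ for some $\gamma\in\Gamma$.

*Theorem 1.2* ([16, Chapter 6]) — A continuous surjection of compact Hausdorff spaces with acyclic fibres induces an isomorphism on $H^*$. A cohomology class that vanishes on the intersection of a downward directed family of compact subsets of a compact Hausdorff space vanishes on one of them.

*Theorem 1.3* (a case of Dold's fixed point transfer [6]) — Let $\Delta$ be a polytope, $S$ a sphere, and $h:\Delta\times S\to\Delta$ continuous. Then the projection of $\{(x,\lambda):h(x,\lambda)=x\}$ onto $S$ induces an injection on $H^*$.

## 2. EXISTENCE THEOREMS

We begin with the notions that replace the closedness of $W$.

*Definition 2.1* — A *barrier* for $C$ is a closed multifunction $M:D\to2^Y$ whose values are cones and which satisfies
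$$M(x)+\operatorname{Int}C(x)\subset M(x)\ne Y\qquad(x\in D).$$

Each $M(x)$ is a closed cone, so it contains $0$ and $\operatorname{Int}C(x)$. Moreover,
$$M(x)\cap(-\operatorname{Int}C(x))=\emptyset. \tag{2.1}$$
Indeed, if $-c\in M(x)$ with $c\in\operatorname{Int}C(x)$, then the cone $M(x)$ contains the neighbourhood $-c+\operatorname{Int}C(x)$ of $0$, and so equals $Y$.

If $W$ is closed, it is a barrier. If $C$ is closed, it is a barrier too. These are the two extreme cases.

*Definition 2.2* — A *barrier chain of length $n$* consists of closed cone-valued multifunctions $M_0\subset\dots\subset M_n$ on $D$ such that, for all $x\in D$,
$$M_k(x)+\operatorname{Int}C(x)\subset M_{k+1}(x)\quad(0\le k<n),\qquad M_n(x)\cap(-\operatorname{Int}C(x))=\emptyset.$$

By (2.1), a barrier gives a chain of every length. Our assumptions are as follows.

*Assumption (A)*

(1) $\eta$ is affine in the first variable and continuous in the second, and $\eta(x,x)=0$ for all $x\in D$;

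(2) $T$ is upper semi-continuous with nonempty compact values.

*Assumption (B)*

(1) $C$ has a barrier;

(2) every nonempty compact set $A\subset D$ contains a point at which the restriction $W|_A$ is closed.

*Theorem 2.1* — Suppose that (A), (B) and the following coercivity condition hold:

$(C_1)$ there is a nonempty compact set $K\subset D$ such that each finite set $N\subset D$ lies in a compact convex set $L_N\subset D$ with this property: for every $x\in L_N\setminus K$ there is a $y\in L_N$ with $\langle s,\eta(y,x)\rangle\in-\operatorname{Int}C(x)$ for all $s\in T(x)$.

Then:

(a) (GVVLI) is solvable;

(b) if the values of $T$ are also acyclic, for instance convex, (GVVLI) has a strong solution.

PROOF : We treat both parts together. For (a), let $G=D$, let $p$ be the identity, and let $\tau=T$. For (b), let $G$ be the graph of $T$, with $p(x,s)=x$ and $\tau(x,s)=\{s\}$. In either case $p:G\to D$ has acyclic fibres, preimages of compact sets under $p$ are compact, and $\tau$ has compact graph over each compact subset of $G$. For $\gamma\in G$ and $y\in D$ put
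$$f(\gamma,y)=\{\langle s,\eta(y,p\gamma)\rangle:s\in\tau(\gamma)\}.$$
Call $y$ a *descent point* at $\gamma$ if $f(\gamma,y)\subset-\operatorname{Int}C(p\gamma)$. If the assertion is false, every $\gamma\in G$ has a descent point. We assume this and seek a contradiction.

*Step 1: safe points.* For a closed cone-valued multifunction $M$, call $y$ *$M$-safe* at $\gamma$ if $f(\gamma,y)\cap M(p\gamma)=\emptyset$. We record three facts.

(i) *The point $p\gamma$ is not $M$-safe at $\gamma$.* This holds because $\eta(x,x)=0$ and $0\in M(x)$.

(ii) *If $\Gamma\subset G$ is compact and $\Delta=\operatorname{co}\{y_1,\dots,y_r\}\subset D$, the pairs $(\gamma,y)$ with $y$ $M$-safe at $\gamma$ form an open subset of $\Gamma\times\Delta$.*

Each set $\eta(\{y_i\}\times p(\Gamma))$ is compact, hence bounded. Therefore
$$(\gamma,s,\alpha)\longmapsto\Big\langle s,\eta\Big(\sum_i\alpha_iy_i,p\gamma\Big)\Big\rangle=\sum_i\alpha_i\langle s,\eta(y_i,p\gamma)\rangle$$
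is continuous on the product of the graph of $\tau|_\Gamma$ with the standard simplex. This product is compact. Since $M$ is closed, the unsafe pairs are a continuous image of a closed subset of it.

(iii) *Let $M\subset M'$ be closed and cone-valued, with $M+\operatorname{Int}C\subset M'\subset W$. If $z$ is a descent point at $\gamma$, then $z$ is $M'$-safe at $\gamma$. If also $y$ is $M'$-safe at $\gamma$, every point of the segment $[y,z]$ is $M$-safe at $\gamma$.*

The first statement is immediate, and the endpoints of the segment are $M$-safe because $M\subset M'$. Let $x=p\gamma$ and $s\in\tau(\gamma)$, and write $u=\langle s,\eta(y,x)\rangle$ and $-c=\langle s,\eta(z,x)\rangle$. If $(1-t)u-tc\in M(x)$ with $0<t<1$, then $(1-t)u\in M'(x)$. Hence $u\in M'(x)$, contrary to the choice of $y$.

From now on $M$ is a barrier and "safe" means $M$-safe, so that (iii) applies with $M'=M$. For a convex set $E\subset D$, a *safe map into $E$* is a continuous map $g$ from a compact subset of $G$ into a polytope contained in $E$, such that $g(\gamma)$ is safe at $\gamma$ for every $\gamma$ in its domain. The empty map is allowed.

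*Step 2: extension.* We claim the following.

> Let $\Gamma\subset G$ be compact, $B_0\subset\Gamma$ closed, and $E\subset D$ convex. If every point of $\Gamma\setminus B_0$ has a descent point in $E$, then every safe map $B_0\to E$ extends to a safe map $\Gamma\to E$.

All maps in this step take values in $E$. By Tietze's theorem, a safe map on a nonempty closed set $B\subset\Gamma$ extends continuously to $\Gamma$, with values in the same polytope. By (ii), the extension is safe on an open neighbourhood of $B$, and hence on a closed one.

Call a closed set $A\subset\Gamma$ *tractable* if, for every closed $B\subset\Gamma$, every safe map on $B$ extends to a safe map on $B\cup A$. Closed subsets and finite unions of tractable sets are tractable.

*If one point $z\in E$ is a descent point at every $\gamma\in A$, then $A$ is tractable.* For $B=\emptyset$, use the constant map $z$. Otherwise extend the given map to a map $\tilde g$ on $\Gamma$ that is safe on an open set $U\supset B$. Choose a continuous $\theta:\Gamma\to[0,1]$ with $\theta=0$ on $B$ and $\theta=1$ off $U$. By (iii), the map $(1-\theta)\tilde g+\theta z$ is a safe extension to $B\cup A$.

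To prove the claim, extend the given map safely to a closed neighbourhood $B'$ of $B_0$ in $\Gamma$, and put $A=\Gamma\setminus\operatorname{Int}_\Gamma B'$. Every point of the compact set $A$ has a descent point in $E$, and it suffices to show that $A$ is tractable.

Let $R$ be the set of points of $A$ having no tractable closed neighbourhood in $A$. Then $R$ is closed. By compactness, every closed subset of $A\setminus R$ is tractable, so it suffices to show that $R=\emptyset$.

Suppose $R\neq\emptyset$. By (B)(2), there is a $\gamma_0\in R$ such that $W|_{p(R)}$ is closed at $p\gamma_0$. Let $z\in E$ be a descent point at $\gamma_0$. Then $z$ is a descent point at all $\gamma\in R$ near $\gamma_0$. Otherwise there would be nets $\gamma_\alpha\to\gamma_0$ in $R$ and $s_\alpha\in\tau(\gamma_\alpha)$ with
$$\langle s_\alpha,\eta(z,p\gamma_\alpha)\rangle\in W(p\gamma_\alpha).$$
A subnet of $(s_\alpha)$ converges to some $s\in\tau(\gamma_0)$. The continuity noted in (ii) then gives $\langle s,\eta(z,p\gamma_0)\rangle\in W(p\gamma_0)$, which is false.

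Thus $\gamma_0$ has a closed neighbourhood $V$ in $A$ for which $V\cap R$ is tractable. Given a safe map on a closed set $B$, extend it first to $B\cup(V\cap R)$, and then to a closed neighbourhood $B_1$ of this set in $\Gamma$. The set $V\setminus\operatorname{Int}_\Gamma B_1$ is closed and misses $R$, so the map extends across it as well. Hence $V$ is tractable, contradicting $\gamma_0\in R$. This proves the claim.

*Step 3: conclusion.* Apply Step 2 with $\Gamma=p^{-1}(K)$, $B_0=\emptyset$ and $E=D$. We obtain a safe map $g:p^{-1}(K)\to\operatorname{co}N$ for some finite $N\subset D$.

Put $L=L_N$. By $(C_1)$, every point of $p^{-1}(L\setminus K)$ has a descent point in $L$. Apply Step 2 again, with $\Gamma=p^{-1}(L)$, $B_0=p^{-1}(K\cap L)$, $E=L$ and the map $g|_{B_0}$. This gives a safe map $h$ from $p^{-1}(L)$ into a polytope $\Delta\subset L$. Theorem 1.1, applied on $p^{-1}(\Delta)$, yields a $\gamma$ with $h(\gamma)=p\gamma$. This contradicts (i). ∎

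If $W$ is closed, then (B) holds with $M=W$. If $D$ is closed, the coercivity condition of [15] gives $(C_1)$ on intersecting its sets with $D$. Thus Theorem 2.1 contains Theorem 2.1 of [15]. What we claim as new is the hypothesis on the cones. Relaxations of the other hypotheses, and the use of convex or acyclic values to obtain strong solutions, are familiar when $W$ is closed. The final fixed point argument follows Browder [3].

*Corollary 2.1* — Let $Y$ have a countable base, and suppose that (A) and $(C_1)$ hold. If $C$ is closed, then both conclusions of Theorem 2.1 hold. More generally, they hold if at each point of $D$ at least one of $C$ and $W$ is closed.

PROOF : Let $M$ be the multifunction whose graph is the closure in $D\times Y$ of the graph of $C$. It is closed and cone-valued. If $C$ is closed at $x$, then $M(x)=C(x)$, so Definition 2.1 is satisfied at $x$.

If $W$ is closed at $x$, then $M(x)\subset W(x)\ne Y$, because $C\subset W$. Let $u\in M(x)$ and $c\in\operatorname{Int}C(x)$, and take $(x_\alpha,u_\alpha)\to(x,u)$ with $u_\alpha\in C(x_\alpha)$. Closedness of $W$ at $x$ gives $c\in\operatorname{Int}C(x_\alpha)$ eventually. Hence $u_\alpha+c\in C(x_\alpha)$ eventually, and $u+c\in M(x)$. Thus $M$ is a barrier.

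For (B)(2) we use the category argument of Fort [9]. Let $A\subset D$ be nonempty and compact. We may assume that $W$ is closed at no point of $A$, so that $C$ is closed at every point of $A$. Let $\{O_k\}$ be a countable base of $Y$. The sets $A_k=\{x\in A:O_k\subset C(x)\}$ are closed. By Baire's theorem, some $x_0\in A$ lies on none of their boundaries relative to $A$.

If $c\in\operatorname{Int}C(x_0)$, choose $k$ with $c\in O_k\subset C(x_0)$. Then $O_k\subset\operatorname{Int}C(x)$ for all $x\in A$ near $x_0$. Hence $W|_A$ is closed at $x_0$. ∎

On a compact domain of finite dimension, (B)(2) is unnecessary and a finite chain can replace the barrier. The construction in the next proof is adapted from the proof of Uspenskij's selection theorem [18].

*Theorem 2.2* — Let $D$ be compact, with affine hull of dimension $n<\infty$. If (A) holds and $C$ has a barrier chain of length $n$, then (GVVLI) is solvable.

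PROOF : Use the notation of the proof of Theorem 2.1(a). Suppose that every $a\in D$ has a descent point $z_a$. Set $J_{-1}=\emptyset$. For $k=0,\dots,n$ we construct a polytope $\Delta_k\subset D$ and a compact set $J_k\subset D\times\Delta_k$ such that $y$ is $M_{n-k}$-safe at $x$ whenever $(x,y)\in J_k$.

Given $J_{k-1}$, put
$$Q_a(x)=\{z_a\}\cup\bigcup\{[y,z_a]:(x,y)\in J_{k-1}\}.$$
The multifunction $Q_a$ has compact graph, and its values lie in one polytope. By (ii), the set $U_a$ of all $x$ at which every point of $Q_a(x)$ is $M_{n-k}$-safe is open. By (iii), $a\in U_a$. Choose a finite set $I_k\subset D$ and closed sets $F^k_a\subset U_a$, $a\in I_k$, whose interiors in $D$ cover $D$. Define
$$J_k=J_{k-1}\cup\bigcup_{a\in I_k}\{(x,y):x\in F^k_a,\ y\in Q_a(x)\},$$
and let $\Delta_k$ be the convex hull of the points $z_a$ with $a\in I_0\cup\dots\cup I_k$. These sets have the required properties.

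Take a fine triangulation of an $n$-simplex containing $D$, and pass to its barycentric subdivision. Give a vertex of the subdivision the colour $k$ if it is the barycentre of a $k$-dimensional face. No simplex of the subdivision has two vertices of the same colour. By the Lebesgue covering lemma, we may arrange that whenever the open star of a vertex $v$ of colour $k$ meets $D$, its intersection with $D$ lies in $F^k_{a(v)}$ for some $a(v)\in I_k$.

Let $\theta_v$ be the barycentric coordinate of $v$, and define
$$g(x)=\sum_v\theta_v(x)\,z_{a(v)}\qquad(x\in D),$$
where the sum is over the vertices whose open stars meet $D$. At a given $x$, at most one term of each colour has positive weight. Add these terms in increasing order of colour. By the definition of $J_k$, the normalized partial sum $y$ ending with colour $k$ satisfies $(x,y)\in J_k$. Hence $(x,g(x))\in J_n$, and $g(x)$ is $M_0$-safe at $x$.

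By Brouwer's theorem, the continuous map $g$ has a fixed point in $\Delta_n$. This contradicts (i). ∎

The next corollary assumes no continuity of the cones. It is an analogue of Greenberg's theorem [12] on majority equilibria.

*Corollary 2.2* — Let $D$ be compact and $n$-dimensional, and let (A) hold. Suppose that $D$ is covered by open sets $U$ such that any $n+1$ cones $C(x_0),\dots,C(x_n)$ with $x_i\in U$ are consistent. Then (GVVLI) is solvable.

PROOF : Put $M_0(x)=\{0\}$, and let the graph of $M_{k+1}$ be the closure of the graph of $M_k+\operatorname{Int}C$. These multifunctions are closed and cone-valued. They increase with $k$, since $0$ lies in the closure of $\operatorname{Int}C(x)$.

Fix $U$. Let $P_0=\{0\}$, and let $P_k$ be the union of all sums $\operatorname{Int}C(x_1)+\dots+\operatorname{Int}C(x_k)$ with $x_i\in U$. By induction, $M_k(x)\subset\overline{P_k}$ for $x\in U$. By consistency, $P_n$ misses the open set $-\operatorname{Int}C(x)$ for each $x\in U$, and so does $\overline{P_n}$. Thus $M_0,\dots,M_n$ is a barrier chain, and Theorem 2.2 applies. ∎

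Condition (B)(2) is also unnecessary on a compact domain of any dimension when $Y$ is finite-dimensional.

*Theorem 2.3* — Let $D$ be compact and $Y=\mathbb R^m$. If (A) holds and $C$ has a barrier $M$, then (GVVLI) is solvable.

PROOF : If $m=1$, then $M=W$, and Theorem 2.1 applies with $K=L_N=D$. Let $m\ge2$. Let $S$ be the unit sphere of $Y$, $\omega$ a generator of $H^{m-1}(S)$, and $q:D\times S\to S$ the projection. For $y\in D$, the set
$$Z_y=\{(x,\lambda)\in D\times S:\lambda\cdot\langle s,\eta(y,x)\rangle\ge0\text{ for some }s\in T(x)\}$$
is compact by (A). Put $Z=\bigcap_{y\in D}Z_y$.

We first show that $q^*\omega\ne0$ on $Z$. By Theorem 1.2, it is enough to prove this on each finite intersection $Z_{y_1}\cap\dots\cap Z_{y_r}$. Let $\Delta=\operatorname{co}\{y_1,\dots,y_r\}$. Choose continuous functions $\theta_i\ge0$ on the metrizable space $\Delta\times S$ that vanish exactly on $Z_{y_i}\cap(\Delta\times S)$, and define
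$$h(x,\lambda)=\frac{x+\sum_i\theta_i(x,\lambda)y_i}{1+\sum_i\theta_i(x,\lambda)}.$$
Suppose that $h(x,\lambda)=x$ and some $\theta_i(x,\lambda)>0$. Then $x$ is a convex combination of points $y_i$ satisfying $\lambda\cdot\langle s,\eta(y_i,x)\rangle<0$ for all $s\in T(x)$. This contradicts $\eta(x,x)=0$. The fixed point set of $h$ therefore lies in $\bigcap_iZ_{y_i}$, and Theorem 1.3 gives the assertion.

Now suppose that (GVVLI) has no solution. For each $(x,\lambda)\in Z$ there is then a $c\in\operatorname{Int}C(x)$ with $\lambda\cdot c<0$. Otherwise $\lambda$ would be strictly positive on the open set $\operatorname{Int}C(x)$, and $x$ would be a solution. Consider the compact sets
$$\Sigma=\{(x,u)\in D\times S:u\in M(x)\},$$
$$\Omega=\{(x,\lambda,u):(x,\lambda)\in Z,\ (x,u)\in\Sigma,\ \lambda\cdot u\le0\}.$$

The projections $\Sigma\to D$ and $\pi:\Omega\to Z$ have nonempty contractible fibres. To see this, choose $c\in\operatorname{Int}C(x)$, with $\lambda\cdot c<0$ in the second case. Then $c/|c|$ belongs to the fibre, and
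$$(u,t)\longmapsto\frac{(1-t)u+tc}{|(1-t)u+tc|}$$
contracts the fibre to this point. The denominator is nonzero by (2.1), and the path stays in $M(x)$ by Definition 2.1. By Theorem 1.2, $\pi^*$ is injective and $H^{m-1}(\Sigma)\cong H^{m-1}(D)=0$.

On $\Omega$ we have $\lambda\ne u$. The maps $(x,\lambda,u)\mapsto\lambda$ and $(x,\lambda,u)\mapsto-u$ into $S$ are therefore never antipodal, and so are homotopic. The second factors through $\Sigma$. Hence $\pi^*q^*\omega=0$, and $q^*\omega=0$ on $Z$, a contradiction. ∎

For piecewise constant cones, the existence of a barrier is the exact condition for solvability on all compact convex subsets.

*Theorem 2.4* — Let $X$ be finite-dimensional and $D$ a triangulated polytope. Suppose that $C$ has a constant value $C_\sigma$ on the relative interior of each face $\sigma$ of the triangulation. The following are equivalent:

(1) $C$ has a barrier;

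(2) (GVVLI) is solvable on every nonempty compact convex set $D'\subset D$, for all $T$ and $\eta$ satisfying (A) on $D'$;

(3) (GVVLI) is solvable on every simplex $D'\subset D$ when $\eta(y,x)=y-x$ and $T$ is single-valued and constant;

(4) for every chain of faces $\sigma_0\subsetneq\dots\subsetneq\sigma_k$, the cones $C_{\sigma_0},\dots,C_{\sigma_k}$ are consistent.

PROOF : Theorem 2.2 gives (1)⇒(2), and (2)⇒(3) is clear.

(3)⇒(4). Suppose that the cones of some chain are not consistent. By the separation theorem, the open convex cone $\sum_i\operatorname{Int}C_{\sigma_i}$ contains $0$. Thus $\sum_iv_i=0$ for some $v_i\in\operatorname{Int}C_{\sigma_i}$, and necessarily $k\ge1$. Let $b_i$ be the barycentre of $\sigma_i$, let $D'=\operatorname{co}\{b_0,\dots,b_k\}$, and put
$$d_0=b_k-b_0,\qquad d_i=b_{i-1}-b_i\quad(1\le i\le k). \tag{2.2}$$
These vectors sum to $0$, and any $k$ of them are linearly independent. Hence there is a linear map $s:X\to Y$ with $\langle s,d_i\rangle=-v_i$ for all $i$.

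Let $x=\sum_j\alpha_jb_j\in D'$, and let $i$ be the largest index with $\alpha_i>0$. Then $C(x)=C_{\sigma_i}$. The point $y=x+\alpha_id_i$ belongs to $D'$, and
$$\langle s,y-x\rangle=-\alpha_iv_i\in-\operatorname{Int}C(x).$$
So (3) fails for $T\equiv\{s\}$.

(4)⇒(1). Let $\sigma(x)$ be the face containing $x$ in its relative interior. Define $M(x)$ as the union of the closures of $C_{\sigma_0}+\dots+C_{\sigma_k}$ over all chains with $\sigma_0=\sigma(x)$. This finite union is a closed cone, and it is stable under addition of $\operatorname{Int}C(x)$. By (4), it misses $-\operatorname{Int}C(x)$. For $x'$ near $x$ we have $\sigma(x')\supset\sigma(x)$, and hence $M(x')\subset M(x)$. Thus $M$ is closed and is a barrier. ∎

We finish with three examples. The first shows that, under our hypotheses, the KKM sets of [15] need not be closed or even transfer closed, since either property would make the solution set closed.

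*Example 2.1* — Let $D=[-1,1]$, $Y=\mathbb R^2$, $\eta(y,x)=y-x$ and $T\equiv\{(1,3)\}$. Put $C(0)=\mathbb R^2_+$, and $C(x)=\{v:v_1\le2v_2,\ v_2\le2v_1\}$ for $x\ne0$. Then $C$ is closed, so Corollary 2.1 applies. The solution set is $D\setminus\{0\}$.

A solution for larger cones is also a solution for $C$. One may therefore try to enlarge the cones until the theorem of [15] applies. This succeeds in simple cases such as Example 2.1, but it can fail even for closed $C$.

*Example 2.2* — Let $D=[0,1]$, and let $Y$ be a Hilbert space with orthonormal basis $e_0,e'_k,e''_j$ $(j,k\ge1)$. Let the sequence $k(j)$ take each positive integer value infinitely often, and put
$$w_j=e_0+e'_{k(j)}+\frac{e''_j}{k(j)}.$$
Define $u:(0,1]\to Y$ by $u(1/j)=w_j$ and linear interpolation. Set
$$C(0)=\{v:2(v,e_0)\ge\|v\|\},\qquad C(x)=\{-tb:t\ge0,\ \|b-u(x)\|\le x/2\}\quad(x>0).$$

By continuity of $u$, the multifunction $C$ is closed at each $x>0$. For $x\in[1/(j+1),1/j]$ there is an $i\in\{j,j+1\}$ such that the coordinates of $u(x)$ along $e'_{k(i)}$ and $e''_i$ are at least $1/2$ and $1/(2k(i))$, respectively. Consequently $u(x_\nu)$ has no convergent subsequence when $x_\nu\to0$. So a convergent sequence $v_\nu\in C(x_\nu)$ with $0<x_\nu\to0$ has limit $0$. Hence $C$ is closed, and it satisfies the hypothesis of Corollary 2.1.

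Suppose that $C'(x)\supset C(x)$ are convex cones different from $Y$, and that $Y\setminus(-\operatorname{Int}C')$ is closed. Then a ball of some radius $r>0$ about $e_0$ lies in $\operatorname{Int}C'(x)$ for all small $x$. Fix an integer $k>10/r$. For large $j$ with $k(j)=k$, both
$$\tfrac1{10}e_0+\tfrac1ke''_j\qquad\text{and}\qquad\tfrac9{10}e_0+e'_k$$
belong to $\operatorname{Int}C'(1/j)$, the second because it belongs to $\operatorname{Int}C(0)$. Their sum is $w_j$, whereas $-w_j\in C(1/j)$. Thus $0\in\operatorname{Int}C'(1/j)$, a contradiction.

The last example shows that the numbers in Theorem 2.2 and Corollary 2.2 are optimal.

*Example 2.3* — Let $X=Y=\mathbb R^n$ with $n\ge1$, and let $D$ be a simplex with vertices $b_0,\dots,b_n$. Define $d_i$ by (2.2) with $k=n$. Choose linear functionals $\lambda_j$ with $\lambda_j(d_i)=-1$ for $i\ne j$, and put
$$C_i=\{v:\lambda_j(v)\ge0\text{ for all }j\ne i\}.$$
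Let $C(x)=C_i$, where $i$ is the index of the last positive barycentric coordinate of $x$.

Any $n$ of these cones are consistent. The proof of Corollary 2.2 therefore gives a barrier chain of length $n-1$. However, $-d_i\in\operatorname{Int}C_i$. As in the proof of Theorem 2.4, (GVVLI) has no solution when $\eta(y,x)=y-x$ and $T$ is constantly the identity operator.

*Remark* : Example 2.3 satisfies (B)(2), since on any nonempty compact set $C$ is constant near a point where the index $i$ is largest. Thus (B)(1) cannot be omitted from Theorem 2.1. We do not know whether (B)(2) can be omitted when $D$ and $Y$ are both infinite-dimensional.

## REFERENCES

1. Q. H. Ansari, *Ann. Sci. Math. Québec* **19** (1995), 131-37.
2. Q. H. Ansari, *Optimization* **41** (1997), 197-205.
3. F. E. Browder, *Math. Ann.* **177** (1968), 283-301.
4. G. Y. Chen, *J. Optim. Th. Appl.* **74** (1992), 445-56.
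5. X. P. Ding and E. Tarafdar, Generalized vector variational-like inequalities without monotonicity, in: *Vector Variational Inequalities and Vector Equilibria* (edited by F. Giannessi), Kluwer, Dordrecht, 2000, pp. 113-24.
6. A. Dold, The fixed point transfer of fibre-preserving maps, *Math. Z.* **148** (1976), 215-44.
7. S. Eilenberg and D. Montgomery, *Amer. J. Math.* **68** (1946), 214-22.
8. A. P. Farajzadeh, A. Amini-Harandi and D. O'Regan, *Abstr. Appl. Anal.* (2008), Article ID 968478.
9. M. K. Fort, Jr., *Publ. Math. Debrecen* **2** (1951), 100-102.
10. F. Giannessi, in: *Variational Inequalities and Complementarity Problems* (edited by R. W. Cottle, F. Giannessi and J. L. Lions), Wiley, Chichester, 1980, pp. 151-86.
11. L. Górniewicz and A. Granas, *J. Math. Pures Appl.* **60** (1981), 361-73.
12. J. Greenberg, *Econometrica* **47** (1979), 627-36.
13. I. V. Konnov and J. C. Yao, *J. Math. Anal. Appl.* **206** (1997), 42-58.
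14. S. László, On perturbed weak vector equilibrium problems under new semi-continuities, arXiv:1708.06651.
15. B. S. Lee, G. M. Lee and D. S. Kim, *Indian J. pure appl. Math.* **28** (1997), 33-41.
16. E. H. Spanier, *Algebraic Topology*, McGraw-Hill, New York, 1966.
17. G. Tian, *J. Math. Anal. Appl.* **170** (1992), 457-71.
18. V. V. Uspenskij, A selection theorem for $C$-spaces, *Topology Appl.* **85** (1998), 351-74.
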